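# SMALL DIVISORS IN ALGORITHMIC EQUIVALENCE: FROM LARGE STEPS TO SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An objective-dependent change of coordinates can sometimes turn mirror descent exactly into Euclidean gradient descent with the same step size $\eta$. We ask for which $\eta$ this is possible near a nondegenerate stationary point of a real-analytic problem. The answer involves the arithmetic of the step size. Let $c_{\max}$ be the largest curvature of the objective relative to the regularizer. We first prove that a local analytic coordinate map exists, for all step sizes outside a set of Hausdorff dimension zero, in three settings: at minima throughout the stable range $\eta<2/c_{\max}$, at saddle points for $\eta<1/c_{\max}$, and in two dimensions for all $\eta>0$. The map is unique up to an orthogonal transformation. We then show that exceptional step sizes are unavoidable. After an arbitrarily small random perturbation of the regularizer, there are intervals in which the step sizes admitting an analytic map almost surely form a meagre set of full measure. This happens just above $1/c_{\max}$ at minima with unequal relative curvatures, and at arbitrarily small step sizes at saddles with at least three distinct relative curvatures.

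## 1 INTRODUCTION

Two optimization algorithms may differ only in the coordinates used to write them. Mirror descent (Nemirovsky & Yudin, 1983; Beck & Teboulle, 2003) measures its steps with a regularizer $R$, and gradient descent measures them with the Euclidean norm. For which step sizes is the first algorithm the second one in other coordinates?

For flows, much is known. Amid & Warmuth (2020) rewrite certain mirror flows as gradient flows, and Li et al. (2022) treat general mirror flows by adding dimensions. If a curved metric is allowed, broad classes of flows with a Lyapunov function are gradient flows (Bárta et al., 2012; Brooks & Maas, 2024). For discrete updates, Ghai et al. (2022) prove approximate agreement.

Exact agreement of discrete updates is studied by Anonymous (2027), our starting point. They show that a nonlinear exact coordinate map has to depend on the objective $f$. They construct such a map near a stationary point $x_0$ when

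$$\nabla^2f(x_0)=c\,\nabla^2R(x_0),\qquad 0<\eta c<1,$$

that is, when $R$ preconditions $f$ perfectly at a minimum. They leave general coupled problems open and suggest that existence may depend on the step size.

We study this dependence for analytic problems near nondegenerate stationary points. Our main interest is in the two situations where the equation has small divisors: large steps, which overshoot in some directions, and saddle points.

Our first question is whether an exact map exists for a typical step size. It does, at minima in the whole stable range, at saddles when no direction overshoots, and in two dimensions without a bound on the step size. These cases follow from one theorem, which needs neither a flat mirror geometry nor proportional Hessians.

Our second question is whether "typical" can be replaced by "every". It cannot. For randomly perturbed problems, on explicit intervals of step sizes, an analytic map exists almost everywhere and fails to exist on a dense set.

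Section 2 introduces the equation and its divisors. Section 3 presents the existence theorem, and Section 4 the dense failure. Section 5 states what remains open. Appendix A contains the formal statements and proofs.

## 2 THE FINITE-STEP EQUATION AND ITS DIVISORS

Throughout, $R$ and $f$ are real analytic near $x_0\in\mathbb R^d$, and

$$M_0=\nabla^2R(x_0)\succ0,\qquad \nabla f(x_0)=0,\qquad \det\nabla^2f(x_0)\ne0 .$$

The *relative curvatures* $c_1,\dots,c_d$ are the eigenvalues of $M_0^{-1}\nabla^2f(x_0)$. They are real and nonzero, and may repeat. After an affine change of variables and the addition of a constant to $f$, we assume

$$x_0=0,\qquad f(0)=0,\qquad M_0=I,\qquad \nabla^2f(0)=\operatorname{diag}(c_j).$$

The mirror update is $m(x)=(\nabla R)^{-1}(\nabla R(x)-\eta\nabla f(x))$. An *exact coordinate map* is a local diffeomorphism $q$ with $q(0)=0$ and

$$q\big(u-\eta\nabla(f\circ q)(u)\big)=m(q(u)). \tag{1}$$

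Following Anonymous (2027), we rewrite (1) for $p=q^{-1}$:

$$Dp(x)^T\big[p(x)-p(m(x))\big]=\eta\nabla f(x). \tag{2}$$

The linearized update is $\Lambda=\operatorname{diag}(\lambda_j)$, with *multipliers* $\lambda_j=1-\eta c_j$. When no multiplier vanishes, we also use the vectors with entries

$$\delta_j=\eta c_j,\qquad \ell_j=\log|\lambda_j|,\qquad \mu_j=\delta_j/\lambda_j,\qquad \nu_j=\delta_j\lambda_j .$$

We write $\lambda^\beta=\prod_j\lambda_j^{\beta_j}$, and $|\cdot|$ denotes the $\ell^1$ norm.

### 2.1 Diophantine step sizes

Solving (2) by power series requires division by

$$\Delta_\beta=1+\sum_j\frac{\beta_j\nu_j}{\lambda_j^2-\lambda^\beta},\qquad \beta\in\mathbb N^d,\quad|\beta|\ge3 .$$

Let $\mathcal Z_n$ consist of the points $1/c_j$ and the complex zeros of the following rational functions of $\eta$:

$$\lambda^\gamma-1,\qquad \gamma\cdot\mu,\qquad 1+\beta\cdot\mu,\qquad \Delta_\beta . \tag{3}$$

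Here $3\le|\beta|\le n$, and $\gamma\in\mathbb Z^d$ satisfies $|\gamma|\le n$ and $\sum_j\gamma_j\ne0$. We call $\eta$ *Diophantine* if, for some $C,\tau>0$,

$$\operatorname{dist}(\eta,\mathcal Z_n)\ge C^{-1}n^{-\tau}\qquad\text{for all }n\ge1 .$$

The step sizes that are not Diophantine form a set of Hausdorff dimension zero. This set depends only on the relative curvatures.

### 2.2 Transversal step sizes

Let $\Sigma=\{\theta\in\mathbb R^d:\theta_j\ge0,\ \sum_j\theta_j=1\}$. We call $\eta$ *transversal* if

$$\theta\in\Sigma,\quad \theta\cdot\ell=0\qquad\Longrightarrow\qquad \theta\cdot\mu\ne0\ \text{ and }\ \theta\cdot\nu\ne0 . \tag{4}$$

This condition is automatic when all $|\lambda_j|<1$, and also when all $\lambda_j>0$. In two dimensions it fails for at most countably many step sizes. Proposition 1 verifies these claims.

## 3 EXACT EQUIVALENCE AT ALMOST EVERY STEP SIZE

Our main result is Theorem 5. Under the assumptions of Section 2, **an analytic exact coordinate map exists at every Diophantine transversal step size, and it is unique up to an orthogonal change of $u$.** In particular, it exists outside a set of Hausdorff dimension zero in each of the following ranges.

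| Nondegenerate stationary point | Dimension | Step sizes |
|---|---|---|
| Minimum | any | $0<\eta<2/c_{\max}$ |
| Saddle | any | $0<\eta<1/c_{\max}$ |
| Any type | $d\le2$ | $0<\eta<\infty$ |

The two algorithms then produce the same physical iterates and objective values while they remain in the coordinate neighborhood. At a stable minimum, nearby trajectories agree for all time. The last row includes steps beyond the stability threshold, a regime whose mirror dynamics are studied by Wang & Garg (2026).

### 3.1 Gradient descent as a normal form

The theorem uses only analyticity of $m$ and its linear part. It therefore applies equally to natural gradient descent, and to any other analytic update with that linear part. At the step sizes it covers, gradient descent is a normal form for all these algorithms. The Euclidean objective $f\circ q$, taken up to orthogonal transformations, is a complete local invariant of the pair $(m,f)$.

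### 3.2 Why two coordinate systems are needed

Equation (2) contains both a composition and a derivative. The composition produces multiplicative small divisors when $|\lambda^\beta|$ is of moderate size. These can be controlled in coordinates that linearize $m$.

When $\lambda^\beta$ is exponentially small, $\Delta_\beta$ is close to the additive divisor $1+\beta\cdot\mu$. If $\beta\cdot\mu$ nearly cancels, the recursion loses a derivative. These terms can be controlled in different coordinates, which linearize a vector field that depends on the unknown map.

We prove one estimate in each coordinate system, on polydiscs of different shapes. Condition (4) lets us choose the shapes so that the terms left uncontrolled by one estimate are exponentially small in the other.

The counting of small divisors follows Siegel (1942), Brjuno (1971), and Pöschel (1986). Related results treat equations whose divisors are large enough to offset derivatives (Stolovitch, 2014), and small divisors in one-variable $q$-difference equations (Gontsov et al., 2022). The additional ingredients here are a bound on clusters of small values of $\Delta_\beta$ and the coupling of the two estimates.

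## 4 FAILURE ON A DENSE SET OF STEP SIZES

We now ask whether the exceptional set is an artifact of the proof. Add to $R$ an arbitrarily small random analytic function of order four. This leaves the relative curvatures unchanged. Consider either a minimum with $c_{\min}<c_{\max}$ and the interval

$$J_*=\Big(\frac1{c_{\max}},\ \min\Big\{\frac1{c_{\min}},\frac2{c_{\max}}\Big\}\Big),$$

or a saddle with at least three distinct relative curvatures and the interval $(0,1/c_{\max})$.

Theorem 6 shows that, almost surely, **the step sizes in this interval that admit an analytic exact map form a meagre set**, meaning a countable union of nowhere dense sets. By Section 3, the same set has full measure. Every subinterval therefore contains uncountably many step sizes of each kind. At such saddles, decreasing the step size never removes the obstruction.

On $J_*$ one may perturb $f$ instead of $R$, provided $\partial_j^3R(0)\ne0$ for some $j$. The entropy regularizer in two dimensions always satisfies this condition, because its cubic form vanishes on only one line. For example, consider exponentiated gradient at an interior minimum with relative curvatures $1$ and $3$. It converges locally for every $\eta\in(1/3,2/3)$. For almost every perturbed objective, it is analytically equivalent to gradient descent at almost every step size in this interval, and inequivalent at a dense set of them.

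The theorem also bears on operator learning. In their scalar experiments, Anonymous (2027) represent $q(\eta,u)$ by a model that is smooth in $\eta$. For the perturbed problems above, no exact solution is jointly smooth in $(\eta,u)$ on any subinterval. This does not exclude accurate approximate maps.

## 5 DISCUSSION AND CONCLUSION

Near nondegenerate stationary points of analytic problems, exact equivalence holds at almost every step size in the ranges of Section 3. For large steps and at saddles, it can nevertheless be destroyed by arbitrarily small changes of the step size.

Our results do not cover every regime. When $d\ge3$ and the update is unstable and has a negative multiplier, (4) can fail on an interval. An example occurs near $\lambda=(1/2,-1/2,-10)$. We do not know whether the formal solution converges for almost every step size there. We also do not claim that the Diophantine condition is optimal. Finally, our maps are local, and their neighborhoods depend on the problem and the step size.

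## REFERENCES

Ehsan Amid and Manfred K. Warmuth. Reparameterizing mirror descent as gradient descent. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

Anonymous. Operator learning for algorithmic equivalence: From mirror flows to finite steps. Under review at ICLR, 2027.

Tomáš Bárta, Ralph Chill, and Eva Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik*, 166:57–72, 2012.

Amir Beck and Marc Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

A. D. Brjuno. Analytical form of differential equations. *Transactions of the Moscow Mathematical Society*, 25:131–288, 1971.

Morris Brooks and Jan Maas. Characterisation of gradient flows for a given functional. *Calculus of Variations and Partial Differential Equations*, 63:153, 2024.

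Hubert Cremer. Zum Zentrumproblem. *Mathematische Annalen*, 98:151–163, 1928.

Udaya Ghai, Zhou Lu, and Elad Hazan. Non-convex online learning via algorithmic equivalence. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Renat Gontsov, Irina Goryuchkina, and Alberto Lastra. Small divisors in the problem of the convergence of generalized power series solutions of $q$-difference equations. arXiv:2209.09365, 2022.

Zhiyuan Li, Tianhao Wang, Jason D. Lee, and Sanjeev Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Jürgen Pöschel. On invariant manifolds of complex analytic mappings near fixed points. *Expositiones Mathematicae*, 4:97–109, 1986.

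Carl Ludwig Siegel. Iteration of analytic functions. *Annals of Mathematics*, 43:607–612, 1942.

Laurent Stolovitch. Big denominators and analytic normal forms, with an appendix by M. Zhitomirskii. arXiv:1401.1611, 2014.

Vincent X. Wang and Vikas Garg. Mirror descent at the edge of stability. arXiv:2611.29043, 2026.

Eduard Zehnder. A simple proof of a generalization of a theorem by C. L. Siegel. In *Geometry and Topology*, Lecture Notes in Mathematics 597, pp. 855–866. Springer, 1977.

## A MATHEMATICAL FOUNDATIONS

We first establish the properties of the divisors, then prove convergence, and finally prove dense failure. The assumptions and normalization of Section 2 remain in force. Constants implicit in $\lesssim$ and $\asymp$ may depend on $\eta$ and the $c_j$, but not on multi-indices. The exponent $\tau$ may increase from one use to the next.

### A.1 The Finite-Step Equation and Its Divisors

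#### A.1.1 Diophantine and Transversal Step Sizes

We use the following observation twice. If $c_1\ne c_2$ and $g_1,g_2$ are nonzero rational functions of $\eta$, then

$$g_1\ell_2-g_2\ell_1\ \text{ does not vanish identically on any interval.} \tag{5}$$

Indeed, analytic continuation around $1/c_1$ changes this function by $\pm2\pi i g_2$.

**Proposition 1 (Size of the exceptional sets).**

1. *The step sizes that are not Diophantine form a set of Hausdorff dimension zero.*
2. *If $\eta$ is Diophantine, then for $\gamma,\beta,n$ as in (3),*
$$|\lambda^\gamma-1|,\quad|\gamma\cdot\mu|,\quad|1+\beta\cdot\mu|\ \gtrsim\ n^{-\tau}. \tag{6}$$
3. *A step size is transversal if all $0<|\lambda_j|<1$, or if all $\lambda_j>0$. If the $c_j$ take at most two values, all but countably many step sizes are transversal.*

*Proof.* As $\eta\to\infty$, the quantity $|\lambda^\gamma|$ tends to $0$ or $\infty$, while

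$$\gamma\cdot\mu\to-\textstyle\sum_j\gamma_j,\qquad 1+\beta\cdot\mu\to1-|\beta|,\qquad\Delta_\beta\to1 .$$

Thus no function in (3) is identically zero. Each has $O(n)$ zeros, so $\#\mathcal Z_n=O(n^{d+1})$. A non-Diophantine point lies within $n^{-\tau}$ of $\mathcal Z_n$ for infinitely many $n$, for every $\tau$. Covering by these neighborhoods bounds the dimension by $(d+2)/\tau$. This proves part 1.

Multiplying $\gamma\cdot\mu$ or $1+\beta\cdot\mu$ by $\prod_j\lambda_j$ gives a polynomial of degree $d$ in $\eta$. Its roots lie in $\mathcal Z_n$, and its leading coefficient has modulus at least $\prod_j|c_j|$. This gives the last two bounds in (6).

For the first bound, suppose $|\lambda^\gamma-1|\le1/2$. The function $\log\lambda^\gamma$ has derivative $-\gamma\cdot\mu/\eta$, and its second derivative is $O(n)$ near $\eta$. Hence there is an interval about $\eta$, of radius $\gtrsim n^{-\tau}$, on which it has no zero and its derivative has modulus $\gtrsim n^{-\tau}$. Its modulus at the center is therefore $\gtrsim n^{-2\tau}$. This proves part 2.

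If all $|\lambda_j|<1$, condition (4) is vacuous. If all $\lambda_j>0$, it follows from

$$\nu_j<1-\lambda_j<-\ell_j<\lambda_j^{-1}-1=\mu_j .$$

With two curvature values $c_1\neq c_2$, failure of (4) requires $\mu_1\ell_2=\mu_2\ell_1$ or $\nu_1\ell_2=\nu_2\ell_1$. By (5), these equations have countably many solutions. With one value, $\theta\cdot\mu$ and $\theta\cdot\nu$ never vanish. □

#### A.1.2 The Formal Solution

Differentiating (2) at the origin shows that $Dp(0)$ is orthogonal for every smooth solution. Multiplying $p$ by an orthogonal matrix preserves (2). We may therefore normalize $p=\mathrm{id}+r$, with $r=O(|x|^2)$.

We index the coefficients by

$$r_j(x)=\sum_{|\beta|\ge3}r_{\beta,j}\,x^{\beta-e_j},\qquad r_{\beta,j}=0\ \text{ if }\beta_j=0,$$

and call the vector $r_\beta$ the *$\beta$-block* of $r$. For a given $\beta$, write

$$n=|\beta|,\qquad z=\lambda^\beta,\qquad Z=\max(1,|z|),\qquad a_j=\lambda_j-z/\lambda_j,\qquad A_\beta=\operatorname{diag}(a_j).$$

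**Proposition 2 (Formal coordinates).** *Let $m(x)=\Lambda x+O(|x|^2)$ and $\eta\notin\bigcup_n\mathcal Z_n$. Then (2) has a unique normalized formal solution. For mirror descent, each $r_\beta$ is a rational function of $\eta$.*

*Proof.* In each degree, the highest-order unknown enters (2) through

$$Lr=\Lambda r(x)-r(\Lambda x)+\nabla\big(r(x)\cdot(I-\Lambda)x\big).$$

On the $\beta$-block, this operator is the matrix

$$L_\beta=A_\beta+\beta\delta^T .$$

The $a_j$ are nonzero, and $1+\delta\cdot A_\beta^{-1}\beta=\Delta_\beta\ne0$. Hence

$$L_\beta^{-1}v=A_\beta^{-1}v-\frac{\delta\cdot A_\beta^{-1}v}{\Delta_\beta}A_\beta^{-1}\beta,\qquad L_\beta^{-1}\beta=\frac{A_\beta^{-1}\beta}{\Delta_\beta},\qquad \delta\cdot L_\beta^{-1}v=\frac{\delta\cdot A_\beta^{-1}v}{\Delta_\beta}. \tag{7}$$

This inverse preserves vectors supported where $\beta_j>0$. The blocks are therefore determined recursively. For mirror descent the Taylor coefficients of $m$ are polynomials in $\eta$, which gives the last claim. □

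### A.2 Exact Equivalence at Almost Every Step Size

Fix a Diophantine transversal step size. We first bound products of divisors, then show that this bound applies to (2), and finally combine the two coordinate systems.

#### A.2.1 Products of Divisors Along a Tree

A nonnegative function $K$ of nonzero multi-indices is *sparse* if there are constants $C,\tau,M$ with the following properties.

- **(S1)** $K_\beta\le C|\beta|^\tau$ for every $\beta$.
- **(S2)** Among any $M$ indices with distinct degrees $|\beta|$ and mutual distances at most $k$, where $k\geq1$, at least one has $K_\beta\le Ck^\tau$.

Constants are sparse, as is any nonnegative function dominated by a sparse one. Sums and products of sparse functions are sparse, as one sees by adding their values of $M$.

The next lemma is a form of the Siegel–Brjuno counting argument.

**Lemma 3 (Tree estimate).** *Let $K$ be sparse and $\epsilon>0$. There is a constant $\Gamma$ with the following property. Let $T$ be a finite rooted tree with labels $\beta_v$ and sizes $s_v>0$, and let $s$ be the size of its root. Suppose that $|\beta_v|\le3s_v$, that the sizes of the children of $v$ sum to at most $s_v$, and that each child $u$ of $v$ satisfies*

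$$|\beta_u|<|\beta_v|,\qquad|\beta_v-\beta_u|\le3(s_v-s_u).$$

*Then $\prod_{v\in T}K_{\beta_v}\le\Gamma^{\#T}e^{\epsilon s}$.*

*Proof.* For $k\ge1$, mark the vertices with $K_{\beta_v}>Ck^\tau$. Join each marked vertex to its nearest marked ancestor, if it has one. In the resulting forest, let $d_v\ge0$ be $s_v$ minus the sizes of the children of $v$. Then $\sum_vd_v\le s$.

By (S1), every leaf of the forest has $d_v=s_v>k/3$. There are thus at most $3s/k$ leaves, and at most as many branching vertices. Cutting the edges below the branching vertices leaves at most $6s/k$ paths.

Divide each path into groups of $M$ consecutive vertices, with fewer than $M$ left over. By (S2), each group contains two labels more than $k$ apart. The sum of $d_v$ over that group therefore exceeds $k/3$. Hence there are at most $3s/k$ groups, and at most $9Ms/k$ marked vertices.

Applying this count with $k=2^jk_0$, $j\ge0$, gives

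$$\sum_v\log K_{\beta_v}\le\#T\,\log(Ck_0^\tau)+\frac{18M\tau\log2}{k_0}\,s .$$

It remains to choose $k_0$ large. □

#### A.2.2 The Divisors Are Sparse

By (4), the compact convex sets

$$\Sigma_-=\{\theta\in\Sigma:\theta\cdot\mu=0,\ \theta\cdot\ell\le0\},\qquad \Sigma_+=\{\theta\in\Sigma:\theta\cdot\ell\ge0\}$$

are disjoint. Either may be empty. Affine functions on $\Sigma$ are restrictions of linear ones, so there is $\omega\in\mathbb R^d$ with

$$\theta\cdot\omega\ge2\ \text{ on }\Sigma_-,\qquad\theta\cdot\omega\le-2\ \text{ on }\Sigma_+ .$$

By compactness, we can fix $\kappa\in(0,1/4]$ such that

$$\min(\theta\cdot\omega,\ \theta\cdot\ell)\le-2\kappa\qquad\text{on }\Sigma . \tag{8}$$

Call $\beta$ a *transport index* if $\omega\cdot\beta\ge|\beta|$, and a *regular index* otherwise. Every transport index has $Z=1$.

**Lemma 4 (Sparse divisors).** *The function*

$$\widetilde K_\alpha=\max_j\big|(\alpha\cdot\mu-\mu_j)(\alpha\cdot\mu+\mu_j+1)\big|^{-1},\qquad|\alpha|\ge2,$$

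*is sparse. There is also a sparse function $K$ such that, for every regular $\beta$ with $|\beta|\ge3$,*

$$\|L_\beta^{-1}\|\le\frac{K_\beta}{Z},\qquad|L_\beta^{-1}\beta|\le K_\beta\,\frac n{n+Z}. \tag{9}$$

*Proof.* **The classical divisors.** The reciprocal of each factor in $\widetilde K$ satisfies (S1) by (6). The values of that factor at $\alpha$ and $\alpha'$ differ by $(\alpha-\alpha')\cdot\mu$. Thus (6) also gives (S2) with $M=2$, and $\widetilde K$ is sparse.

Similarly, $Z/|a_j|$ satisfies (S1), by (6) with $\gamma=\beta-2e_j$. If it exceeds a large number $t$ at both $\beta$ and $\beta'$, then $|\lambda^{\beta-\beta'}-1|\lesssim1/t$. So it satisfies (S2) as well.

Set $K'_\beta=\max_jZ/|a_j|$. Set

$$K''_\beta=\frac{n+Z}{Z|\Delta_\beta|}$$

for regular indices, and $K''_\beta=0$ otherwise. By (7), the bounds (9) hold with $K=C(1+K')^2(1+K'')$. It remains to show that $K''$ is sparse. We may ignore finitely many indices.

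**Reduction to nearly neutral indices.** For regular $\beta$, the direction $\theta=\beta/n$ lies in the compact set $\{\theta\in\Sigma:\theta\cdot\omega\le1\}$, which misses $\Sigma_-$. By this and (4), there is $\epsilon_0>0$ such that, on this set,

$$\theta\cdot\ell\le\epsilon_0\ \Rightarrow\ |\theta\cdot\mu|\ge\epsilon_0,\qquad|\theta\cdot\ell|\le\epsilon_0\ \Rightarrow\ |\theta\cdot\nu|\ge\epsilon_0 .$$

If $\theta\cdot\ell<-\epsilon_0$, then $\Delta_\beta=1+\beta\cdot\mu+o(1)$ has modulus $\asymp n$. If $\theta\cdot\ell>\epsilon_0$, then $n/Z=o(1)$ and $\Delta_\beta=1+o(1)$. In both cases $K''_\beta$ is bounded.

We may therefore assume $|\theta\cdot\ell|\le\epsilon_0$ and $n$ large. Define

$$P_\beta(\zeta)=\prod_j(\lambda_j^2-\zeta)+\sum_i\beta_i\nu_i\prod_{j\ne i}(\lambda_j^2-\zeta)=\sum_{l=0}^dP_{\beta,l}\,\zeta^l .$$

Its coefficients are affine in $\beta$, and

$$|P_{\beta,0}|\asymp|1+\beta\cdot\mu|\asymp n,\qquad|P_{\beta,d-1}|=\Big|\beta\cdot\nu+\sum_j\lambda_j^2\Big|\asymp n,\qquad P_{\beta,d}=(-1)^d .$$

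With $S_\beta=Z^{d-1}(n+Z)$, it follows that

$$\max_l|P_{\beta,l}z^l|\asymp S_\beta,\qquad K''_\beta\lesssim\frac{S_\beta}{|P_\beta(z)|}. \tag{10}$$

**Property (S1).** For complex $|s|\le2$, evaluate $P_\beta(\lambda^\beta)$ at the step size $\eta+s/n$, and divide by the fixed number $S_\beta$. Call the result $g(s)$. This change of step size moves the coefficients with $l<d$ by $O(1)$. It multiplies $z$ by $\exp(-s\,\theta\cdot\mu/\eta+O(1/n))$. Thus

$$g(s)=\sum_{l=0}^d\frac{P_{\beta,l}z^l}{S_\beta}\,e^{-ls\,\theta\cdot\mu/\eta}+O(1/n).$$

The exponentials are linearly independent, and $|\theta\cdot\mu|\ge\epsilon_0$. By (10) and compactness, there is a constant $B$ such that, for large $n$,

$$\max_{|s|\le2}|g|\le B,\qquad\max_{|s|\le1}|g|\ge1/B .$$

The zeros of $P_\beta(\lambda^\beta)$ lie in $\mathcal Z_{n+2}$. Hence $g$ has no zero in a disc $|s|<\rho$, where $n^{-\tau}\lesssim\rho\le1$. Harnack's inequality on this disc, followed by the three-circles theorem with radii $\rho/2,1,2$, gives

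$$\log\frac B{|g(0)|}\le3\min_{|s|\le\rho/2}\log\frac B{|g(s)|}\le6\log B\,\log_2\frac4\rho .$$

Together with (10), this proves (S1).

**Property (S2).** For a large constant $C_1$, a single term dominates $P_\beta(z)$ in each of the ranges

$$|z|\le1/C_1,\qquad C_1\le|z|\le n/C_1,\qquad|z|\ge C_1n .$$

The dominant terms have $l=0$, $d-1$, and $d$, respectively. Hence $K''_\beta$ can be large only if $|z|\asymp1$ or $|z|\asymp n$.

Take $2d+1$ indices with distinct degrees and mutual distances at most $k$. Let $t$ be their smallest value of $K''$, which we may assume is large. Let $n$ be their smallest degree. If $n\le k$, then (S1) gives $t\lesssim k^\tau$.

Otherwise all their degrees are comparable, and $d+1$ of the indices fall under the same alternative for $|z|$. Call them $\beta^0,\dots,\beta^d$, and put $\zeta_i=\lambda^{\beta^i-\beta^0}$. Then

$$|\zeta_i|\asymp1,\qquad S_{\beta^i}\asymp S_{\beta^0},\qquad|\zeta_i-\zeta_j|\gtrsim k^{-\tau}\quad(i\ne j),$$

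where the last bound is (6).

By (10), the largest coefficient of the polynomial $Q(\zeta)=P_{\beta^0}(\lambda^{\beta^0}\zeta)/S_{\beta^0}$ has modulus $\asymp1$. The difference $P_{\beta^0}-P_{\beta^i}$ has degree below $d$ and coefficients $O(k)$. Therefore $|Q(\zeta_i)|\lesssim1/t+k/n$. Lagrange interpolation gives

$$1\lesssim k^{d\tau}(1/t+k/n).$$

Either $t$ or $n$ is thus bounded by a constant times a power of $k$. In the second case, (S1) bounds $t$ in the same way. □

#### A.2.3 Convergence of the Coordinate Map

We use Siegel's linearization theorem in several variables (Siegel, 1942; Zehnder, 1977; Pöschel, 1986). Let $m(x)=\Lambda x+O(|x|^2)$ be holomorphic, with $\Lambda$ diagonal and invertible. Suppose $|\lambda^\alpha-\lambda_j|\gtrsim|\alpha|^{-\tau}$ for all $j$ and $|\alpha|\ge2$. Then there is a holomorphic germ $\psi(x)=x+O(|x|^2)$ with $m\circ\psi=\psi\circ\Lambda$.

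**Theorem 5 (Exact coordinates at Diophantine transversal step sizes).** *Let $f$ be real analytic near $0$, with $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(c_j)$ invertible. Let $\eta>0$ be Diophantine and transversal. Let $m$ be the mirror update, or any real-analytic map with $m(0)=0$ and $Dm(0)=\Lambda$. Then (1) has a unique local real-analytic solution with $q(0)=0$ and $Dq(0)=I$. Every analytic exact coordinate map has the form $q\circ O$ with $O$ orthogonal.*

*Proof.* By Appendix A.1.2, it suffices to prove that the formal solution converges. We estimate its truncations in two norms and then combine the estimates.

**Linearizing the update.** By (6), Siegel's theorem applies. Replacing $p$ by $p\circ\psi$ transforms (2) into

$$Dp^T(p-p\circ\Lambda)=\nabla F,\qquad F=\eta f\circ\psi=\tfrac12\sum_j\delta_jx_j^2+\sum_{|\beta|\ge3}F_\beta x^\beta .$$

With $p=\mathrm{id}+r$, its blocks are

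$$L_\beta r_\beta=F_\beta\,\beta-\sum\big(1-\lambda^{\beta''-e_j}\big)\,r_{\beta',j}\,r_{\beta'',j}\,(\beta'-e_j). \tag{11}$$

The sum runs over $j,\beta',\beta''$ with $\beta'+\beta''=\beta+2e_j$, with $\beta'_j,\beta''_j\ge1$, and with $|\beta'|,|\beta''|\ge3$.

Set $W_\beta=Z(n+Z)$, and define

$$X_N=\sum_{|\beta|\le N}\big(W_\beta+e^{\omega\cdot\beta}\big)|r_\beta|,\qquad X'_N=\sum_{|\beta|\le N}e^{-\kappa|\beta|}\big(W_\beta+e^{\omega\cdot\beta}\big)|r_\beta| .$$

Let $E=\sum_{|\beta|\ge3}C_0^{|\beta|}|F_\beta|$, where $C_0$ is large in terms of $\Lambda$ and $\omega$. We will find $b_*>0$ and $C_*\ge1$, independent of $N$ and of the $F_\beta$, such that

$$X'_N+E\le b_*\qquad\Longrightarrow\qquad X_N\le C_*(X'_N+E). \tag{12}$$

In the next two steps, $b=X'_N+E$ is assumed small.

**The estimate in the first coordinate system.** Let $\beta$ be regular, and let $n',Z',n'',Z''$ refer to $\beta',\beta''$ in (11). Then $n=n'+n''-2$ and $Z\lesssim Z'Z''$.

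If $n'\le n''$, the first bound in (9) gives

$$W_\beta|L_\beta^{-1}(\beta'-e_j)|\le K_\beta(n+Z)n' .$$

If $n''<n'$, write $\beta'-e_j=\beta-(\beta''-e_j)$. This isolates a gradient term, a device also used by Anonymous (2027). The two bounds in (9) then give

$$W_\beta|L_\beta^{-1}(\beta'-e_j)|\le K_\beta\big[nZ+(n+Z)n''\big].$$

In both cases the right side is $\lesssim K_\beta\,n'Z'(n''+Z'')$. Also $|1-\lambda^{\beta''-e_j}|\lesssim Z''$. The product of these bounds is $\lesssim K_\beta W_{\beta'}W_{\beta''}$.

After multiplying $K$ by a constant, the numbers $y_\beta=W_\beta|r_\beta|$ therefore satisfy

$$y_\beta\le K_\beta\Big(b_\beta+\sum y_{\beta'}y_{\beta''}\Big),\qquad b_\beta=nZ|F_\beta| . \tag{13}$$

For transport indices, we make the inequality in (13) hold trivially by setting $K_\beta=1$ and $b_\beta=y_\beta$. For these indices,

$$e^{\kappa n}b_\beta=(n+1)e^{\kappa n}|r_\beta|\lesssim e^{-\kappa n}e^{\omega\cdot\beta}|r_\beta| .$$

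Consequently, summing over both kinds of indices,

$$B_N:=\sum_{|\beta|\le N}e^{\kappa|\beta|}b_\beta\lesssim b .$$

Iterating (13) bounds $y_\beta$ by a finite sum over binary trees. Each vertex contributes its factor $K_{\beta_v}$, and each leaf also contributes $b_{\beta_v}$. Lemma 3 applies with $s_v=|\beta_v|-2$, because these sizes are additive and

$$|\beta-\beta'|=|\beta''-2e_j|\le|\beta''|\le3(|\beta''|-2).$$

Taking $\epsilon=\kappa$ gives $y_\beta\le e^{\kappa n}\bar y_\beta$, where $\bar y_\beta=\Gamma\big(b_\beta+\sum\bar y_{\beta'}\bar y_{\beta''}\big)$.

For $k\le N$, the partial sums $U_k=\sum_{|\beta|\le k}e^{\kappa|\beta|}\bar y_\beta$ satisfy $U_k\le\Gamma(B_N+dU_{k-1}^2)$. If $4d\Gamma^2B_N\le1$, induction gives $U_N\le2\Gamma B_N$. Hence

$$\sum_{|\beta|\le N}W_\beta|r_\beta|\lesssim b . \tag{14}$$

**The estimate in the second coordinate system.** Let $r^{[N]}$ contain the blocks with $|\beta|\le N$, and put $w(x)=\Lambda x+r^{[N]}(\Lambda x)$. Consider the equation in which the composed term is frozen:

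$$D\tilde p^T(\tilde p-w)=\nabla F .$$

Its linear blocks are $\Lambda+\beta\delta^T$, with determinant $(1+\beta\cdot\mu)\det\Lambda\ne0$. It therefore has a unique normalized formal solution $\tilde p$. This solution agrees with $p$ in all blocks with $|\beta|\le N$.

Set $\xi=(\tilde p-w)\circ w^{-1}$ and $G=F\circ w^{-1}$. The equation becomes $(I+D\xi)^T\xi=\nabla G$. Thus $\xi=\nabla(G-\xi\cdot\xi/2)$, so $D\xi$ is symmetric and

$$\xi+D\xi\,\xi=\nabla G=\operatorname{diag}(\mu_j+\mu_j^2)\,x+g(x),\qquad g=O(|x|^2).$$

The vector field $\xi$ has linear part $\operatorname{diag}(\mu_j)x$. Let $\mathcal D=\sum_j\mu_jx_j\partial_j$. Since $\alpha\cdot\mu\ne\mu_j$ for $|\alpha|\ge2$, we can solve $\xi\circ Y=\mathcal DY$ degree by degree, with

$$Y=\mathrm{id}+h,\qquad h=\sum_{|\alpha|\ge2}h_\alpha x^\alpha .$$

Then $\mathcal D^2Y+\mathcal DY=(\nabla G)\circ Y$. Writing $[\,\cdot\,]_\alpha$ for the coefficient of $x^\alpha$, this reads

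$$(\alpha\cdot\mu-\mu_j)(\alpha\cdot\mu+\mu_j+1)\,h_{\alpha,j}=\big[g_j(x+h(x))\big]_\alpha . \tag{15}$$

The right side contains no derivative of $h$.

For a polyradius $\rho$, we use the norm $\|h\|_\rho=\sum_\alpha|h_\alpha|\rho^\alpha$. Put

$$\epsilon=\kappa/7,\qquad\rho_k=\big(e^{\omega_j+\kappa-k\epsilon}\big)_j,\qquad\sigma_k=\big(|\lambda_j|\,e^{\omega_j+\kappa-k\epsilon}\big)_j .$$

We recall three elementary properties of these norms. Differentiation is bounded after shrinking the polyradius by $e^{-\epsilon}$. Substitution does not increase the norm if the substituted components have norms at most the corresponding radii. Finally, suppose $A$ is diagonal and invertible, $\phi=O(|x|^2)$, and $\|\phi\|_\rho$ is small. Then the inverse of $Ax+\phi$ has nonlinear part $O(\|\phi\|_\rho)$ at the polyradius $(e^{-\epsilon}|A_{jj}|\rho_j)_j$. This follows by iterating $\tilde\phi=-A^{-1}\phi(A^{-1}x+\tilde\phi)$.

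By (8),

$$(\omega+\ell)\cdot\beta+\kappa n\le\max(\omega\cdot\beta,\ \ell\cdot\beta)-\kappa n .$$

Since $e^{\ell\cdot\beta}\le W_\beta$, we obtain $\|w-\Lambda x\|_{\rho_0}\lesssim X'_N$. The nonlinear part of $w^{-1}$ and the higher-order part of $G$ are therefore $O(b)$ at $\sigma_1$. Hence $\|g\|_{\sigma_2}\lesssim b$.

Let $\hat g$ and $\hat h$ be the scalar series with coefficients $|g_\alpha|$ and $|h_\alpha|$, and let $\mathbf 1=(1,\dots,1)$. By (15),

$$|h_\alpha|\le\widetilde K_\alpha\big[\hat g(x+\hat h\mathbf 1)\big]_\alpha .$$

Iterating again gives a sum over trees. The children of a vertex are the indices of the factors $\hat h$ that occur in its term. They sum to at most $\alpha$ componentwise, and each has smaller degree because $g=O(|x|^2)$. Lemmas 3 and 4, with $s_v=|\alpha_v|$, give a constant $\widetilde\Gamma$ such that

$$|h_\alpha|\le e^{\epsilon|\alpha|}\bar h_\alpha,\qquad\text{where }\ \bar h=\widetilde\Gamma\,\hat g(x+\bar h\mathbf 1).$$

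For small $b$, the number $\widetilde\Gamma\|g\|_{\sigma_2}$ is below every component of $\sigma_2-\sigma_3$. Induction on the degree then gives $\|\bar h\|_{\sigma_3}\le\widetilde\Gamma\|g\|_{\sigma_2}$. Hence $\|h\|_{\sigma_4}\lesssim b$.

It follows that $\mathcal DY$ has nonlinear part $O(b)$ at $\sigma_5$. The same holds for $Y^{-1}$ and $\xi=(\mathcal DY)\circ Y^{-1}$ at $\sigma_6$, and for $\tilde p=w+\xi\circ w$ at $\rho_7=(e^{\omega_j})_j$. Thus

$$\sum_{|\beta|\le N}e^{\omega\cdot\beta}|r_\beta|\lesssim b . \tag{16}$$

Adding (14) and (16) proves (12).

**Closing the estimates.** Choose $N_0$ with $C_*e^{-\kappa N_0}\le1/2$. Then

$$C_*X'_N\le C_*X_{N_0}+X_N/2 .$$

Multiplying every $r_\beta$ and $F_\beta$ by $t^{|\beta|-2}$ preserves (11), so (12) also holds for the rescaled coefficients. Since $F$ is analytic, there is $t_0>0$ such that

$$X_{N_0}(t)+E(t)\le\frac{b_*}{8C_*}\qquad\text{for }0\le t\le t_0 .$$

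For these $t$, the bound $X_N(t)\le b_*/2$ allows us to apply (12), and hence implies $X_N(t)\le b_*/4$. The finite sum $X_N(t)$ is continuous in $t$ and vanishes at $t=0$. Therefore $X_N(t_0)\le b_*/4$ for every $N$, and the series converges.

Undoing $\psi$ shows that the original formal solution converges. Its coefficients are real and $Dp(0)=I$. Its local inverse is the required map $q$. □

The table in Section 3 follows from Theorem 5 and Proposition 1.

The theorem also gives the invariant described in Section 3.1. Let $(m,f)$ and $(\tilde m,\tilde f)$ satisfy its assumptions with the same $\eta$, and let $q,\tilde q$ be their maps. Suppose an analytic local diffeomorphism $\Psi$ fixing $0$ satisfies $\Psi\circ m=\tilde m\circ\Psi$ and $f=\tilde f\circ\Psi$. Uniqueness gives $\Psi\circ q=\tilde q\circ O$ with $O$ orthogonal, so

$$f\circ q=\tilde f\circ\tilde q\circ O .$$

Conversely, this identity makes $\Psi=\tilde q\circ O\circ q^{-1}$ such a diffeomorphism.

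### A.3 Failure on a Dense Set of Step Sizes

We return to mirror descent in the normalized coordinates of Section 2. Fix any $\varepsilon>0$, and let

$$\chi(x)=\sum_{|\beta|\ge4}\varepsilon_\beta x^\beta,$$

where the $\varepsilon_\beta$ are independent and uniform on $[-\varepsilon,\varepsilon]$. This series is analytic near the origin. The passage below from dense resonances to generic divergence goes back to Cremer (1928).

**Theorem 6 (Dense failure of exact equivalence).** *Consider one of the following problems and sets $J$ of positive step sizes.*

*(a) The problem is $(R+\chi,f)$, and $J$ is the set where some multiplier lies in $(0,1)$ and another lies in $(-1,0)$.*

*(b) The problem is $(R+\chi,f)$, at least three of the $c_j$ are distinct, and $J$ is the set where $|\lambda_i|<1<|\lambda_j|$ for some $i,j$.*

*(c) The problem is $(R,f+\chi)$, all $c_j>0$, some $\partial_j^3R(0)\ne0$, and $J=J_*$.*

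*Then, almost surely, the set of $\eta\in J$ admitting an analytic exact coordinate map is meagre. Moreover, no open subinterval of $J$ carries a family of $C^\infty$ exact maps $q_\eta$ for which every derivative $D^kq_\eta(0)$ is bounded in $\eta$.*

*Proof.* **Reduction to poles.** Suppose the poles of the rational functions $r_\beta(\eta)$ are dense in $J$. Outside the countable set $\bigcup_n\mathcal Z_n$, the Taylor series of any normalized smooth solution is the formal solution. For each integer $k$, the set

$$\{\eta\in J:\ |r_\beta(\eta)|\le k^{|\beta|}\ \text{for all }\beta\}$$

misses a neighborhood of every pole, so it is nowhere dense. This proves the first conclusion. Since $Dq_\eta(0)$ is orthogonal, bounds on the derivatives of $q_\eta$ would bound every $r_\beta$. This proves the second.

It therefore suffices to find a pole, almost surely, in each interval $I\subset J$ with rational endpoints. We may shrink $I$, and we assume that it is compact and contains no point $1/c_j$.

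In each case we find $\beta$ and one random coefficient on which $r_\beta$ depends affinely. The slope is $L_\beta^{-1}v$, or $-\eta L_\beta^{-1}v$, for a deterministic vector $v$. We then find a point of $I$ at which $v$ is finite, $a_i\ne0$ whenever $\beta_i>0$, and

$$\Delta_\beta=0,\qquad\Pi:=\sum_{i:\,\beta_i>0}\delta_iv_i/a_i\ne0 .$$

By (7), the slope has a pole there. Given all other random coefficients, at most one value of the chosen coefficient cancels this pole. That event has probability zero.

**Perturbing the regularizer.** Adding $\varepsilon_\beta x^\beta$ to $R$ changes $m$, at lowest order, by $\varepsilon_\beta[\nabla x^\beta-(\nabla x^\beta)(\Lambda x)]$. It leaves the blocks of $r$ of lower degree unchanged. The slope of $r_\beta$ is thus $L_\beta^{-1}v$, with $v_i=\beta_i(1-z/\lambda_i)$. At a zero of $\Delta_\beta$,

$$\Pi=-1-zV,\qquad V=\sum_i\frac{\beta_i\delta_i}{\lambda_i^2-z}. \tag{17}$$

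**Case (a).** Shrink $I$ and relabel so that $\lambda_1,\lambda_2\in(-1,1)$ have opposite signs on $I$. The ratio $\mu_1/\mu_2$ is negative and nonconstant. Hence there are positive integers $k_1,k_2$ for which $k_1\mu_1+k_2\mu_2$ takes both signs on $I$.

Let $\beta=t(k_1e_1+k_2e_2)$, with $t$ a large integer. Uniformly on $I$, the number $z$ is exponentially small and $\Delta_\beta=1+\beta\cdot\mu+o(1)$. So $\Delta_\beta$ has a zero in $I$. At this zero, (17) gives $\Pi=-1+o(1)\ne0$.

**Case (b).** Shrink $I$ and relabel so that $c_1,c_2,c_3$ are distinct, $|\lambda_1|<1<|\lambda_2|$, and $\lambda_3^2\notin\{\lambda_1^2,\lambda_2^2\}$ on $I$. Put $\theta=(\ell_2,-\ell_1)$. By (5), we may also assume that

$$s_1=\sum_{i=1}^2\theta_i\mu_i,\qquad s_2=\sum_{i=1}^2\frac{\theta_i\nu_i}{\lambda_i^2-\lambda_3^2},\qquad s_3=\sum_{i=1}^2\frac{\theta_i\delta_i}{\lambda_i+\lambda_3}$$

do not vanish on $I$. Again by (5), the ratio $\ell_1/\ell_2$ is nonconstant. At some interior point $\eta_0$, the vector $\theta$ is therefore proportional to a pair $(k_1,k_2)$ of positive even integers. From now on, evaluate $s_1,s_2,s_3$ at $\eta_0$ with this pair in place of $\theta$.

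Take $\beta=t(k_1e_1+k_2e_2)+2e_3$ and $\eta=\eta_0+\zeta/t^2$. As $t\to\infty$, locally uniformly for real $\zeta\ne0$,

$$t(\lambda_3^2-z)\to\frac{\lambda_3^2s_1\zeta}{\eta_0},\qquad\frac{\Delta_\beta}t\to s_2+\frac{2\mu_3\eta_0}{s_1\zeta}.$$

The second limit has a simple zero $\zeta_*\ne0$. Hence $\Delta_\beta$ has real zeros with $\zeta\to\zeta_*$, at which $a_1,a_2,a_3$ are nonzero. At these zeros,

$$\lambda_3V+1=\sum_{i=1}^2\frac{\beta_i\delta_i(\lambda_3-\lambda_i)}{\lambda_i^2-z}=-ts_3+o(t).$$

By (17), $\Pi/t\to\lambda_3s_3\ne0$.

**Case (c).** Shrink $I$ and relabel so that $T=\partial_1^3R(0)\ne0$ and $\lambda_1\lambda_2<0$ on $I$. Let $r^{(2)}$ be the quadratic part of $r$, and let $R_3$ be the cubic part of $R$. The cubic part of $f$ cancels from (2), leaving

$$Lr^{(2)}=\nabla R_3(x)-(\nabla R_3)(\Lambda x).$$

The block $3e_1$ shows that the coefficient of $x_1^2$ in $r^{(2)}_1$ is $T(1+\lambda_1)/(6+2\lambda_1)$.

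Let $\beta$ have the form used in case (a), and put $\gamma=\beta-e_1$. Add $\varepsilon_\gamma x^\gamma$ to the objective while keeping $p$ fixed. The residual in (2) becomes

$$\varepsilon_\gamma\eta\Big[Dp(x)^TDp(m(x))\,\nabla^2R(m(x))^{-1}-I\Big]\nabla x^\gamma+O(|x|^{2n-4}).$$

The bracket equals $H(x)+O(|x|^2)$, where

$$H(x)=Dr^{(2)}(x)^T+Dr^{(2)}(\Lambda x)-\nabla^3R(0)[\Lambda x].$$

Thus the blocks of degree below $n$ do not change. The slope of $r_\beta$ in $\varepsilon_\gamma$ is $-\eta L_\beta^{-1}v$, where $v=O(n)$ is the $\beta$-block of $H\nabla x^\gamma$.

Let $u_k$ be the coefficient of $x_1x_k$ in $\sum_i\mu_ix_iH_{ik}(x)$. It is a rational function of $\eta$ and does not depend on $\beta$. We have

$$\mu\cdot v=u_1\gamma_1+u_2\gamma_2,\qquad\frac{u_1}{\mu_1}=T\Big[\frac{(1+\lambda_1)^2}{3+\lambda_1}-\lambda_1\Big]=\frac{T\delta_1}{3+\lambda_1}\ne0 .$$

Before choosing $k_1,k_2$, shrink $I$ so that $H$ has no pole there, and so that $u_2-u_1\mu_2/\mu_1$ is either identically zero or nowhere zero on $I$.

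At the zeros of $\Delta_\beta$ constructed in case (a), $\gamma\cdot\mu=-1-\mu_1+o(1)=-1/\lambda_1+o(1)$. Since $z$ is exponentially small,

$$\Pi=\mu\cdot v+o(1)=-\frac{u_1}{\mu_1\lambda_1}+\gamma_2\Big(u_2-\frac{u_1\mu_2}{\mu_1}\Big)+o(1).$$

As $\gamma_2\to\infty$, this is eventually nonzero under either alternative. □

Case (a) includes the interval $J_*$ at a minimum. Case (b) includes $(0,1/c_{\max})$ at a saddle with at least three distinct relative curvatures. The theorem cannot hold for every unperturbed problem: if $R$ is quadratic, a linear coordinate map works at all step sizes.
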